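\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\circledast}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title{Second Moments Suffice When N Equals One}
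\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An N-of-1 experiment randomizes the treatment of a single unit over time. When effects carry over linearly, the natural estimator is a quadratic polynomial in the assignments. Liang and Recht proved that its quadratic part is asymptotically normal by estimating a fourth moment and invoking de Jong's central limit theorem. We prove their theorem, under the same assumption, using only second moments and L\'evy's continuity theorem. By Cauchy--Schwarz, the assumption implies that no single assignment can move the quadratic part by more than a vanishing fraction of its standard deviation. Normality then follows by adding the monomials one at a time. The same argument gives normality of the full estimator, for both circular and linear convolution.
\end{abstract}

{\small\textbf{\textit{Keywords---}} causal inference, interference, time series, quadratic forms, central limit theorem.}

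\section{Introduction}

Randomization lets an experimenter quantify uncertainty without a probability model for the outcomes. In a classical trial the estimation error is a weighted sum of independent coin flips, and the ordinary central limit theorem supplies a confidence interval. In an \emph{N-of-1 trial}, one subject is randomized repeatedly, and today's outcome may reflect last week's treatment. The error then contains products of pairs of coin flips, and these products are dependent.

Liang and Recht \cite{LR} developed randomization inference for such trials when the subject responds as a linear time-invariant system. Their main theorem says that the quadratic part of the error is asymptotically normal. Its proof is the most demanding part of their paper: a fourth moment is expanded, bounded by sixteen expressions of degree eight in the problem data, and passed to a theorem of de Jong \cite{deJong}. They close by asking for simpler analyses.

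How much of this machinery is needed? We show that the variance is the only moment one has to compute. The products of coin flips are dependent, but the cost of treating one more product as independent of the earlier ones can be read off by averaging over its two coins. These costs add up to a vanishing amount. Below we recall the model, prove the theorem, and then draw the consequences for inference. The complete proof consists of the bound \eqref{eq:rows}, Proposition~\ref{prop:var}, and Lemmas~\ref{lem:l1} and~\ref{lem:clt}. It uses no result from \cite{LR} and no central limit theorem.

\subsection{Foundations and Related Work}

We first describe the ideas we borrow. A comparison with other routes to the theorem is in Section~\ref{sec:compare}, once the notation is available.

\paragraph{N-of-1 experiments}
The model, the estimator, the variance formula, Assumption~\ref{as:main}, and the limit statement in Theorem~\ref{thm:main} are due to Liang and Recht \cite{LR}. Our references are to the arXiv version of their paper. Guo and Liang \cite{GL} have since studied the choice of design in a version of the model with finitely many lags.

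\paragraph{Quadratic forms}
Normal limits for quadratic forms in independent variables are classical \cite{Rotar,deJong}, and Stein's method gives explicit bounds for random signs \cite{Chatterjee,NPR}. Conditions on absolute row sums, like the one we use, are familiar from the martingale central limit theorem of Kelejian and Prucha \cite{KP} for linear-quadratic forms.

\paragraph{One summand at a time}
Comparing a sum with a Gaussian term by term is Lindeberg's method \cite{Lindeberg}. A version for characteristic functions of dependent sums appears in \cite{BDLR}. Barbour and Eagleson \cite{BE} treat sums indexed by pairs term by term, using Stein's method. Linearizing the exponential of a product of two signs is the first step of the high-temperature expansion for spin systems, as in \cite{ALR}.

\paragraph{Combining the ingredients}
Our contribution has two parts. One is the observation that the assumption of \cite{LR}, which was designed to control a fourth moment, already controls absolute row sums. The other is a short proof that small absolute row sums force normality. For quadratic forms this implication is a special case of the classical results above, but we have not seen it proved in this way.

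\section{Temporal Interference: Model and Estimator}

\subsection{Convolutions}

Vectors are indexed by $[T]=\{0,\dots,T-1\}$. We write $\one$ for the all-ones vector and $|u|$ for the entrywise absolute value of $u$. Bold letters denote random quantities, and $\ii=\sqrt{-1}$.

For $u\in\R^T$, let $\cC_u$ be the circulant matrix with entries $(\cC_u)_{tj}=u_{(t-j)\bmod T}$. Circular convolution is $u\cc v:=\cC_uv$. Circulant matrices and their transposes are polynomials in the cyclic shift, so they all commute. Directly from the definition,
\begin{equation}\label{eq:circ}
\cC_u\cC_v=\cC_{u\cc v},\qquad
\tr(\cC_u^\top\cC_v)=T\langle u,v\rangle,\qquad
\langle\one,u\cc v\rangle=\langle\one,u\rangle\langle\one,v\rangle .
\end{equation}

\subsection{Estimand and Estimator}\label{sec:model}

The treatment path $\bx$ is uniform on $\{0,1\}^T$, so $\bz=2\bx-\one$ is a vector of independent fair signs. The outcome, estimand, and estimator are
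\[
\by=\cC_g\bx+e,\qquad
\tau(q)=\tfrac1T\tr(\cC_q^\top\cC_g)=\langle q,g\rangle,\qquad
\widehat\tau(q)=\tfrac1T\langle\cC_q\bz,2\by\rangle .
\]
The impulse response $g$, the error $e$, and the weights $q$ are deterministic vectors in $\R^T$. All three may change with $T$.

Put $H:=\cC_q^\top\cC_g$ and $L:=\cC_q^\top(\cC_g\one+2e)$. Substituting $2\bx=\bz+\one$ gives $T\widehat\tau(q)=\bz^\top H\bz+\langle L,\bz\rangle$. Hence
\begin{equation}\label{eq:decomp}
\widehat\tau(q)-\tau(q)=\bH_T+\bL_T,\qquad
\bH_T:=\frac1T\sum_{j<k}(H_{jk}+H_{kj})\bz_j\bz_k,\qquad
\bL_T:=\frac1T\sum_jL_j\bz_j .
\end{equation}
Every row and column of $\cC_u$ has $\ell_1$ norm $\|u\|_1$. Every row and column of $H$ therefore has $\ell_1$ norm at most $\|g\|_1\|q\|_1$, and
\begin{equation}\label{eq:rows}
\sum_k|H_{jk}+H_{kj}|\le2\|g\|_1\|q\|_1\qquad\text{for every }j .
\end{equation}

\subsection{Connection to Existing Proofs}\label{sec:compare}

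The standardized version of $\bH_T$ is $\sum_{j<k}a_{jk}\bz_j\bz_k$ for a symmetric matrix $A=(a_{jk})$ with zero diagonal. There are three standard ways to show that such a form is nearly normal. None is used below.

\paragraph{Fourth moments and martingales}
The proof in \cite{LR} computes the fourth moment by classifying quadruples of edges. It bounds the contribution of four-cycles through circular symmetry and Parseval's identity. Normality then comes from de Jong's theorem, which in turn rests on a martingale central limit theorem.

\paragraph{Stein's method}
The shortest alternative we know is to quote \cite[Proposition 3.1]{Chatterjee}, which bounds the Wasserstein distance to $\cN(0,1)$ by
\[
\big(\tfrac12\tr A^4\big)^{1/2}+\tfrac52\sum_j\Big(\sum_ka_{jk}^2\Big)^{3/2},
\]
and then to estimate these two terms. The deduction is quick, but the proposition contains the difficulty. Its proof needs bounds on the solution of Stein's equation, a covariance identity, the variance of the second quadratic form $\bz^\top A^2\bz$, and Khintchine's inequality.

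\paragraph{Invariance}
One can also replace the signs by Gaussians one coordinate at a time, as in \cite{Rotar,MOO}. This leaves a Gaussian quadratic form. It must still be diagonalized, and a central limit theorem applied to the resulting weighted sum of chi-squared variables.

\medskip
Each route needs either the concentration of an auxiliary random variance or a second limit theorem. Stepping through monomials instead of coordinates removes both needs: a monomial has a constant square, and each step is compared directly with the normal law. The price is a row-sum condition that is stronger than $\tr A^4\to0$. Lemma~\ref{lem:l1} shows that the assumption of \cite{LR} already implies it.

\section{Asymptotic Normality in the Circular Model}

\subsection{Variance of the Quadratic Term}

We begin by identifying the normalization used in \cite{LR}.

\begin{proposition}[Second Moment]\label{prop:var}
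\[
T\var(\bH_T)=\cV_Q:=\|g\cc q\|_2^2+\langle g\cc g,q\cc q\rangle-2\langle q,g\rangle^2 .
\]
\end{proposition}

\begin{proof}
Distinct monomials $\bz_j\bz_k$ are orthonormal, so
\[
T^2\var(\bH_T)=\sum_{j<k}(H_{jk}+H_{kj})^2=\tr(H^\top H)+\tr(H^2)-2\sum_jH_{jj}^2 .
\]
By commutativity, $H^\top H=\cC_{g\cc q}^\top\cC_{g\cc q}$ and $H^2=\cC_{q\cc q}^\top\cC_{g\cc g}$. Also $H_{jj}=\langle q,g\rangle$. Now apply \eqref{eq:circ}.
\end{proof}

\subsection{The Limit Theorem}

We state the assumption and the theorem as in \cite{LR}, adding an explicit error bound. As the normalization requires, $\cV_Q>0$ is understood.

\begin{assumption}\label{as:main}
There are constants $C>1$ and $\epsilon>0$, independent of $T$, such that
\[
\big\|(|g|\cc|q|)\cc(|g|\cc|q|)\big\|_2^2\le C\,T^{1-\epsilon}\,\cV_Q^2 .
\]
\end{assumption}

\begin{theorem}[Quadratic Term]\label{thm:main}
Under Assumption~\ref{as:main},
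\[
\bS_Q:=\frac{\sqrt T\,\bH_T}{\sqrt{\cV_Q}}\Rightarrow\cN(0,1)\qquad\text{as }T\to\infty .
\]
More precisely, $\big|\E e^{\ii\theta\bS_Q}-e^{-\theta^2/2}\big|\le2C^{1/4}T^{-\epsilon/4}|\theta|^3$ for every $T$ and every $\theta\in\R$.
\end{theorem}

The proof rests on two lemmas. The first turns the assumption into a statement about $\ell_1$ norms.

\begin{lemma}[Row Sums]\label{lem:l1}
Under Assumption~\ref{as:main},
\[
\rho_T:=\frac{\|g\|_1\|q\|_1}{\sqrt{T\cV_Q}}\le C^{1/4}T^{-\epsilon/4}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:circ}, the $T$ entries of $(|g|\cc|q|)\cc(|g|\cc|q|)$ sum to $(\|g\|_1\|q\|_1)^2$. Cauchy--Schwarz gives $(\|g\|_1\|q\|_1)^4\le T\cdot CT^{1-\epsilon}\cV_Q^2$.
\end{proof}

The second lemma contains all of the probability. Theorem~\ref{thm:main} needs only the case $b=0$. We allow a linear part because it adds just one sentence to the proof and is useful in Section~\ref{sec:inference}.

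\begin{lemma}[One Monomial at a Time]\label{lem:clt}
Let $(a_{jk})$ be a real symmetric matrix with zero diagonal, and let $b\in\R^T$. Suppose that $\bS=\sum_jb_j\bz_j+\sum_{j<k}a_{jk}\bz_j\bz_k$ has variance one. Then for all $\theta\in\R$,
\[
\big|\E e^{\ii\theta\bS}-e^{-\theta^2/2}\big|\le\delta|\theta|^3,
\qquad\text{where }\ \delta:=\max_j\Big(|b_j|+\sum_k|a_{jk}|\Big).
\]
\end{lemma}

\begin{proof}
Put $v_j:=b_j^2+\sum_ka_{jk}^2$. The squared coefficients of $\bS$ sum to one, so $\sum_jv_j\le2$. Both $\cos x$ and $e^{-x^2/2}$ lie between $1-\frac{x^2}2$ and $\min\{1,\,1-\frac{x^2}2+\frac{x^4}8\}$, so
\[
|\cos x-e^{-x^2/2}|\le\min\{x^2/2,\,x^4/8\}\le|x|^3/4 .
\]

Build $\bS$ from $0$ by adding one term at a time, with the linear terms first. For a partial sum $\bP$, let
\[
\Delta(\bP):=\big|\E e^{\ii\theta\bP}-e^{-\theta^2\var(\bP)/2}\big| .
\]
Let the next term be $c\bw$, where $\bw$ is $\bz_j$ or $\bz_j\bz_k$. Then $\var(\bP+c\bw)=\var(\bP)+c^2$. Since $\bw=\pm1$,
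\[
\E e^{\ii\theta(\bP+c\bw)}=\cos(\theta c)\,\E e^{\ii\theta\bP}+\ii\sin(\theta c)\,\E[\bw e^{\ii\theta\bP}] ,
\]
and the triangle inequality gives
\begin{equation}\label{eq:step}
\Delta(\bP+c\bw)-\Delta(\bP)\le\tfrac14|\theta c|^3+|\theta c|\,\big|\E[\bw e^{\ii\theta\bP}]\big| .
\end{equation}

If $\bw=\bz_j$, then $\bP$ does not involve $\bz_j$, so the expectation vanishes and \eqref{eq:step} is at most $\frac12|\theta|^3|b_j|v_j$.

If $\bw=\bz_j\bz_k$, then no term of $\bP$ contains both $\bz_j$ and $\bz_k$. We can thus write
\[
\bP=\bz_j\bU_j+\bz_k\bU_k+\bR,
\]
where $\bU_j,\bU_k,\bR$ involve neither $\bz_j$ nor $\bz_k$. Here $\bU_j$ is $b_j$ plus some of the terms $a_{jl}\bz_l$ with $l\ne k$. Hence $\E\bU_j^2\le v_j-c^2$, and likewise $\E\bU_k^2\le v_k-c^2$. Averaging over $\bz_j$ and $\bz_k$ first,
\[
\big|\E[\bz_j\bz_ke^{\ii\theta\bP}]\big|
=\big|\E[\sin(\theta\bU_j)\sin(\theta\bU_k)e^{\ii\theta\bR}]\big|
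\le\theta^2\,\E\frac{\bU_j^2+\bU_k^2}2
\le\theta^2\Big(\frac{v_j+v_k}2-c^2\Big).
\]
In this case \eqref{eq:step} is therefore at most $\frac12|\theta|^3|a_{jk}|(v_j+v_k)$.

Summing over all steps, starting from $\Delta(0)=0$,
\[
\Delta(\bS)\le\frac{|\theta|^3}2\sum_jv_j\Big(|b_j|+\sum_k|a_{jk}|\Big)\le\delta|\theta|^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:clt} to $\bS_Q$, with $b=0$ and $a_{jk}=(H_{jk}+H_{kj})/\sqrt{T\cV_Q}$ for $j\ne k$. The variance is one by Proposition~\ref{prop:var}. By \eqref{eq:rows} and Lemma~\ref{lem:l1}, $\delta\le2\rho_T\le2C^{1/4}T^{-\epsilon/4}$. This is the stated bound. Pointwise convergence of the characteristic functions to $e^{-\theta^2/2}$ gives $\bS_Q\Rightarrow\cN(0,1)$ by L\'evy's continuity theorem.
\end{proof}

The convergence used only $\rho_T\to0$, which is strictly weaker than Assumption~\ref{as:main}. For example, let $g=(1,0,\dots,0)$ and let $q$ be the indicator of $\{0,\dots,K-1\}$, with $2\le K\le T/2$. Then $\cV_Q=K-1$ and $\rho_T^2\le2K/T$, so every $K=o(T)$ is covered. Since $\|q\cc q\|_2^2\ge K^3/2$, Assumption~\ref{as:main} would require $K\le2CT^{1-\epsilon}$.

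\section{Inference: The Full Estimator}\label{sec:inference}

A confidence interval requires normality of the sum $\bH_T+\bL_T$. The two terms are treated separately in \cite{LR}, and their marginal limits do not by themselves determine the limit of the sum. Lemma~\ref{lem:clt} applies to the sum directly.

It also applies to the \emph{linear convolution model}. That model is obtained by replacing each $\cC_u$ in the definitions of Section~\ref{sec:model} by its lower triangular part $\cT_u$, so that the estimand becomes $\frac1T\tr(\cT_q^\top\cT_g)=\sum_t\frac{T-t}Tq_tg_t$. The rows and columns of $\cT_u$ have $\ell_1$ norm at most $\|u\|_1$. Hence \eqref{eq:decomp} and \eqref{eq:rows} hold in both models, as does
\begin{equation}\label{eq:L}
|L_j|\le\|q\|_1\big(\|g\|_1+2\|e\|_\infty\big).
\end{equation}
Write $D:=3\|g\|_1+2\|e\|_\infty$.

\begin{theorem}[Full Estimator]\label{thm:full}
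In either model, suppose $\cV:=T\var(\widehat\tau(q))>0$, and let $\bS:=\sqrt{T/\cV}\,\big(\widehat\tau(q)-\tau(q)\big)$. Then for all $\theta\in\R$,
\[
\big|\E e^{\ii\theta\bS}-e^{-\theta^2/2}\big|\le\frac{D\|q\|_1}{\sqrt{T\cV}}\,|\theta|^3 .
\]
In particular, $\bS\Rightarrow\cN(0,1)$ whenever $D\|q\|_1=o(\sqrt{T\cV})$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:clt} with $b_j=L_j/\sqrt{T\cV}$ and $a_{jk}=(H_{jk}+H_{kj})/\sqrt{T\cV}$ for $j\ne k$. By \eqref{eq:rows} and \eqref{eq:L}, $\delta\le D\|q\|_1/\sqrt{T\cV}$.
\end{proof}

Under this condition, any variance estimate with $\widehat\cV/\cV\to1$ in probability yields asymptotically valid normal confidence intervals, by Slutsky's lemma. Plug-in estimates of $\cV$ are studied in \cite{LR}, and we do not revisit them. The two remaining theorems of \cite{LR}, both for the circular model, follow from the same bounds.

\paragraph{Linear term and joint normality}
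Let $\mu:=\langle\one,g\rangle\langle\one,q\rangle$. Suppose that $\mu\ne0$ and $2\|e\|_\infty\|q\|_1\le(1-\eta)|\mu|$ for a fixed $\eta>0$. Since $\cC_q$ commutes with its transpose,
\[
\cV_L:=T\var(\bL_T)=\tfrac1T\|L\|_2^2=\tfrac1T\|(\one\cc g+2e)\cc q\|_2^2 .
\]
From $L_j=\mu+2(\cC_q^\top e)_j$ we get $\eta|\mu|\le|L_j|\le2|\mu|$. The coefficients $L_j/\|L\|_2$ of $\bS_L:=\sqrt{T/\cV_L}\,\bL_T$ are thus at most $2/(\eta\sqrt T)$ in absolute value, and Lemma~\ref{lem:clt} gives $\bS_L\Rightarrow\cN(0,1)$.

Suppose Assumption~\ref{as:main} holds as well. For $\alpha^2+\beta^2=1$, the polynomial $\alpha\bS_Q+\beta\bS_L$ has variance one and $\delta\le2\rho_T+2/(\eta\sqrt T)\to0$. By the Cram\'er--Wold device, $(\bS_Q,\bS_L)$ converges to a pair of independent standard normal variables.

The hypothesis printed in \cite{LR} is the strict inequality $2\|e\|_\infty\|q\|_1<|\mu|$, but the proof there uses a margin independent of $T$. The strict inequality alone does not suffice for the linear term: if $g=q=(1,0,\dots,0)$ and $2e_t=2^{-t}-1$, then $L_t=2^{-t}$ and $|\bS_L|\le2$. Together with Assumption~\ref{as:main}, it does suffice for the full estimator. Indeed, $|\mu|\le\|g\|_1\|q\|_1$ and $\cV=\cV_Q+\cV_L\ge\cV_Q$, so the bound in Theorem~\ref{thm:full} is at most $4\rho_T|\theta|^3$.

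\paragraph{Uniform consistency}
McDiarmid's inequality \cite{McDiarmid} says that if changing any one of $T$ independent inputs changes a function $F$ by at most $c$, then $\mathbb P(|F-\E F|>s)\le2\exp(-2s^2/(Tc^2))$. Let $u_k$ be the $k$th standard basis vector. By \eqref{eq:rows} and \eqref{eq:L}, the inequality applies to $F=\widehat\tau(u_k)$ with $c=2D/T$. A union bound shows that, with probability at least $1-2T^{-2}$,
\[
\max_{k\in[T]}|\widehat\tau(u_k)-g_k|\le D\sqrt{6\log(T)/T}.
\]
By linearity, the error of $\widehat\tau(u_0+\dots+u_{K-1})$ is at most $K$ times this bound. If $D$ is bounded, $g$ decays geometrically, and $K=\Theta(\log T)$, the Borel--Cantelli lemma gives $\widehat\tau(u_0+\dots+u_{K-1})-\langle\one,g\rangle\to0$ almost surely.

\section{Discussion and Open Directions}

In the proof of Theorem~\ref{thm:main}, the circulant structure served only to evaluate the variance and to bound row sums. Lemma~\ref{lem:clt} itself makes no use of time invariance. Theorem~\ref{thm:full} therefore holds for any time-varying response $\by=G\bx+e$, with estimand $\E\widehat\tau(q)$ and with $\|g\|_1$ replaced by the largest $\ell_1$ norm of a row or column of $G$. As Liang and Recht point out, the obstacle in that setting is estimating the variance.

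The method has limits. Absolute row sums ignore cancellation, so Lemma~\ref{lem:clt} does not replace the general theory of quadratic forms, and we do not obtain a sharp Berry--Esseen bound from it. The proof also uses independence when it averages over two assignments with the others held fixed. It would be useful to find an equally short argument for balanced designs, or for the Markov designs of \cite{GL}.

\end{document}
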